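# Quantum invariant matrices that cannot be approximated by functions of free variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Aldous–Hoover theorem, a jointly exchangeable array is a function of independent random variables. We study the corresponding statement for self-adjoint arrays in tracial W\*-probability spaces which are dissociated and invariant under a free quantum group. Such an array is, in distribution, a function of freely independent variables in dimension at most two for the free orthogonal and bistochastic groups, and in dimension one for the free hyperoctahedral and permutation groups. In every higher dimension we construct an example which is not even a limit in distribution of such functions formed in tracial spaces. More precisely, we attach an invariant array to each separable tracial von Neumann algebra $N$. It is such a function if and only if $N$ is atomic, a Wasserstein limit of such functions if and only if $N$ is amenable, and a limit in distribution of such functions if and only if $N$ is Connes embeddable.

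## 1. Introduction

A family $(X_{ij})_{i,j\in\mathbb N}$ of random variables is *jointly exchangeable* if its law is unchanged when one permutation is applied to both indices. Aldous [Ald] and Hoover [Hoo] proved that every such family has the law of
$$X_{ij}=f(\alpha,\xi_i,\xi_j,\lambda_{\{i,j\}}),\tag{1.1}$$
where the arguments are independent. The same holds for arrays with $d$ indices, using one variable for each set of at most $d$ indices; see [Kal]. The extremal laws are the *dissociated* ones, whose subarrays on disjoint index sets are independent.

In free probability, the case $d=1$ is the theorem of Köstler and Speicher [KS]. A sequence is invariant under the quantum permutation groups $S_n^+$ exactly when it is free and identically distributed over its tail algebra. Versions for the free orthogonal, hyperoctahedral and bistochastic groups $O_n^+,H_n^+,B_n^+$ were obtained in [Cur2], [BCS]. Curran and Speicher [CS] took up the case $d=2$ and described the $O^+$- and $H^+$-invariant matrices by their operator-valued cumulants.

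In [CS, Section 7] they related dissociated $O^+$-invariant matrices to limits of products $s_ias_j$, where the $s_i$ are free semicircular variables and $a$ is free from them. They asked whether approximation by products of invariant sequences extends to the other free quantum groups, and to $O^+$-invariant arrays with $d\ge3$. Sums of products have to be allowed here (Remark 7.2).

In this paper we determine how far such a description extends in the tracial setting when the sequences are free over $\mathbb C$, as in the orthogonal case, or over a Connes embeddable algebra. We allow much more than sums of products. A *free model* is any array of the form (1.1), or of its $d$-dimensional analogue, in which the arguments are freely independent von Neumann algebras and the entry is an element of the algebra they generate. In a *free model over $D$*, the arguments are free with amalgamation over $D$. An array is *dissociated* if its subarrays on disjoint index sets are free. Arrays are taken to be self-adjoint, and precise definitions are given in Section 2.

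Put
$$d(O^+)=d(B^+)=2,\qquad d(H^+)=d(S^+)=1 .$$

**Theorem 1.** *Let $G$ be one of $O^+,B^+,H^+,S^+$.*

1. *If $d\le d(G)$, every tracial, dissociated, $G$-invariant $d$-array has the distribution of a tracial free model.*
2. *If $d>d(G)$, there are a tracial, dissociated, $G$-invariant $d$-array $X$ and a self-adjoint polynomial $p$ in finitely many entries such that*
$$\tau(p(X))<0\le\tau(p(Y))$$
*for every tracial free model $Y$ over a Connes embeddable algebra, in particular over $\mathbb C$. For $d=2$, the polynomial involves only the upper left $3\times3$ corner.*

The arguments of $Y$ need not be Connes embeddable, and each of them may contain a copy of all of $X$. For $d=2$ the example is
$$x_{ij}=\epsilon_ih\epsilon_j+\delta_{ij}\,\epsilon_it_i\epsilon_i ,$$
where the $\epsilon_i$ are free symmetries and the $t_i$ are semicircular. The first summand is a product of the kind considered in [CS], and the second is diagonal with free entries. Thus each summand is a free model. The obstruction for their sum comes from an algebra $N$, encoded in $h$, which commutes with the $t_i$. The next theorem describes the role of $N$ exactly.

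**Theorem 2.** *Let $d\ge2$ and let $N$ be a tracial von Neumann algebra with separable predual. There is a tracial dissociated $d$-array $X$, which is $H^+$-invariant if $d=2$ and $O^+$-invariant if $d\geq3$, with the following properties.*

1. *$X$ has the distribution of a tracial free model if and only if $N$ is atomic.*
2. *$X$ is a Wasserstein limit of tracial free models if and only if $N$ is amenable.*
3. *$X$ is a weak limit of tracial free models if and only if $N$ is Connes embeddable.*
4. *If $L$ is a McDuff factor, then $X$ is a weak limit of tracial free models over algebras that embed in $L^\omega$ if and only if $N$ embeds in $L^\omega$.*

So $N=L^\infty[0,1]$ already rules out an exact representation, and $N=L(\mathbb F_2)$ rules out Wasserstein approximation. Theorem 1(2) uses the existence of a non-embeddable algebra, proved by Ji, Natarajan, Vidick, Wright and Yuen [JNVWY]. Our last theorem shows that such an input is unavoidable, and that the traciality of $Y$ cannot be dropped.

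**Theorem 3.** *Let $X$ be an $S^+$-invariant $d$-array.*

1. *If $X$ is tracial and generates a Connes embeddable algebra, it is a weak limit of tracial free models.*
2. *In all cases, $X$ is a weak limit of free models whose states are faithful but not necessarily tracial.*

The analytic part of the argument builds on known ideas. The use of the coarse bimodule to control commutants in free products is Popa's spectral gap argument [Pop]. The passage from almost central vectors to matrix models goes back to Connes [Con] and Kirchberg; see [BO, Section 6.2]. The closest result is due to Peterson [Pet, Theorem 3.5]. He shows that a separable subfactor of an ultrapower which has central vectors in the ultrapower of the coarse bimodule lies in an ultraproduct of matrix subalgebras. He also studies commutants in ultraproducts of free products [Pet, Section 6]. We need a weaker conclusion, but with amalgamation, and prove it directly. Amenability was linked to Wasserstein approximation in [GJNS]. Our main contribution is the construction of dissociated invariant arrays to which these ideas apply, together with the converse statements.

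Section 2 contains preliminaries. In Section 3 we give a general obstruction to approximation by free models. In Section 4 we construct the examples and prove Theorems 2 and 1(2). Theorem 1(1) is proved in Section 5, and Theorem 3 in Section 6. Section 7 contains concluding remarks, including a proof that for $H^+$ and $S^+$ the approximable matrices are nowhere dense among the tracial dissociated ones with contractive entries.

## 2. Notations and preliminaries

### 2.1. Free probability and tracial algebras

A W\*-probability space $(M,\varphi)$ is a von Neumann algebra with a faithful normal state. If the state is a trace, we denote it by $\tau$ and call $M$ tracial. Embeddings preserve the state, and $E_B$ denotes the state-preserving conditional expectation onto $B$. All algebras have separable predual, except those built from ultraproducts along a fixed free ultrafilter $\omega$.

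Let $R$ be the hyperfinite II$_1$ factor. A II$_1$ factor $L$ is *McDuff* if $L\cong L\bar\otimes R$. A tracial algebra $N$ is *Connes embeddable* if it embeds in $R^\omega$, and *atomic* if it is a direct sum of matrix algebras. It is *amenable* if the bimodule $L^2N$ is weakly contained in the *coarse* bimodule $L^2N\otimes L^2N$. By [Con], this holds if and only if $N$ is generated by an increasing sequence of finite-dimensional subalgebras.

We use the following consequence of [Con, Lemma 1.2.6] and the Powers–Størmer inequality. If $\rho,\rho'$ are positive elements of trace one in the $L^1$-space of a semifinite algebra, then
$$\int_0^\infty\|1_{(t,\infty)}(\rho)-1_{(t,\infty)}(\rho')\|_2^2\,dt\le2\|\rho-\rho'\|_1^{1/2}.\tag{2.1}$$

We refer to [NS], [Spe] for free cumulants. If $\{y_1,\dots,y_k\}$ is free from $B$, then by [NSS]
$$\kappa_{E_B}(y_1b_1,\dots,y_{k-1}b_{k-1},y_k)=\varphi(b_1)\cdots\varphi(b_{k-1})\,\kappa(y_1,\dots,y_k).\tag{2.2}$$

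A family $(y_i)$ of self-adjoint variables is *$B$-valued semicircular* if only its second $B$-valued cumulants can be nonzero [Spe], [Shl]. Its joint distribution with $B$ is then determined by the covariances $b\mapsto E_B(y_iby_j)$. The self-adjoint elements in the $B$-bimodule span of such a family, and their bounded strong limits, again form such a family.

### 2.2. Invariant arrays

A *$d$-array* is a family $X=(x_{\mathbf i})_{\mathbf i\in\mathbb N^d}$ in a W\*-probability space satisfying $x_{i_1\dots i_d}^*=x_{i_d\dots i_1}$. A *matrix* is a $2$-array. For $I\subset\mathbb N$, let $X_I=W^*(x_{\mathbf i}:\mathbf i\in I^d)$. We call $X$ *dissociated* if $X_{I_1},X_{I_2},\dots$ are free whenever $I_1,I_2,\dots$ are disjoint. We also use families of arrays of various dimensions, for which we only require that the family be closed under adjoints.

For a partition $\pi$ of $\{1,\dots,m\}$ and $\mathbf i\in\mathbb N^m$, put $\delta_\pi(\mathbf i)=1$ if $\mathbf i$ is constant on the blocks of $\pi$, that is, if $\pi\le\ker\mathbf i$. Otherwise put $\delta_\pi(\mathbf i)=0$. Let $NC_G(m)$ be the set of noncrossing partitions with the following block sizes.

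| $G$ | $O^+$ | $B^+$ | $H^+$ | $S^+$ |
|---|---|---|---|---|
| block sizes | $2$ | $1$ or $2$ | even | arbitrary |

**Definition 2.1.** A family of arrays $X^{(r)}$ is *$G$-invariant* if for all $r_1,\dots,r_k$ there are numbers $c_\pi$ such that
$$\varphi\bigl(x^{(r_1)}_{\mathbf i_1}\cdots x^{(r_k)}_{\mathbf i_k}\bigr)=\sum_{\pi\in NC_G(m)}c_\pi\,\delta_\pi(\mathbf i),\tag{2.3}$$
where $\mathbf i\in\mathbb N^m$ is the concatenation of $\mathbf i_1,\dots,\mathbf i_k$.

This is equivalent to invariance under the coactions of all the $G_n$. Indeed, the functions $\delta_\pi$ on $\{1,\dots,n\}^m$ span the fixed vectors of $G_n$ and are linearly independent for $n\ge4$; see [BS] and [CS, Theorem 4.4].

Invariance under $O^+$ implies the other three invariances, and each of them implies $S^+$-invariance. In particular, the group $S_\infty$ of finite permutations acts on $X_{\mathbb N}$, and the entries of an invariant array are uniformly bounded.

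A partition $\pi$ in (2.3) defines a graph on the $k$ entries, in which two entries are joined if some block meets both. We call $\pi$ *connected* if this graph is connected.

**Lemma 2.2.** *A family is $G$-invariant if and only if its scalar free cumulants have the form $\sum_{\pi\in NC_G(m)}k_\pi\delta_\pi(\mathbf i)$. In that case it is dissociated if and only if $k_\pi=0$ for all disconnected $\pi$.*

*Proof.* Moments and cumulants are obtained from each other as linear combinations of products over the blocks of noncrossing partitions of the entries. Nesting and concatenating partitions from $NC_G$ gives a partition in $NC_G$. This proves the first assertion.

If only connected partitions occur, mixed cumulants of subarrays on disjoint index sets vanish. Conversely, suppose that $\pi$ is a minimal disconnected partition with $k_\pi\ne0$, and choose $\mathbf i$ with $\ker\mathbf i=\pi$. All refinements of $\pi$ are disconnected, so the corresponding cumulant equals $k_\pi$. It is a mixed cumulant of two subarrays on disjoint index sets, so the family is not dissociated. ∎

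Together with [CS, Theorem 4.7], this shows that our notion agrees for matrices with that of [CS], where dissociated means that the invariant subalgebra is $\mathbb C$.

We will often average over an index. Let $(w_j)$ be a bounded sequence in a tracial algebra on which $S_\infty$ acts, and suppose that $(w_j)$ is equivariant under the permutations fixing some finite set pointwise. Outside that set, $\langle w_j,w_{j'}\rangle$ depends only on whether $j=j'$. Hence
$$\operatorname{Av}_jw_j=\lim_{n\to\infty}\frac1n\sum_{j\le n}w_j$$
exists in $\|\cdot\|_2$, and averaging along any infinite subset of $\mathbb N$ gives the same limit. In a moment of equivariant arrays, $\operatorname{Av}_jw_j$ may be replaced by $w_j$, where $j$ is an index that occurs nowhere else.

### 2.3. Free models

**Definition 2.3.** A $d$-array $Y$ in $(M,\varphi)$ is a *free model over $D$* if the following hold.

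1. $M$ is generated by subalgebras $A_J\supset D$, indexed by the sets $J\subset\mathbb N$ with $0\le|J|\le d$, which are free with respect to $E_D$.
2. There is a state-preserving action $\theta$ of $S_\infty$ on $M$ with $\theta_\sigma(A_J)=A_{\sigma(J)}$. If $\sigma$ is the identity on $J$, then $\theta_\sigma$ is the identity on $A_J$.
3. With $M_I=W^*(A_J:J\subset I)$, we have $y_{\mathbf i}\in M_{\{i_1,\dots,i_d\}}$ and $\theta_\sigma(y_{\mathbf i})=y_{\sigma(\mathbf i)}$.

The model is *tracial* if $\varphi$ is a trace on $M$. When $D$ is not mentioned, $D=\mathbb C$.

The algebras $A_\emptyset,A_{\{i\}},A_{\{i,j\}}$ play the roles of $\alpha,\xi_i,\lambda_{\{i,j\}}$.

**Example 2.4.** Let $(y_i^1,\dots,y_i^n)_{i\in\mathbb N}$ be a tracial $S^+$-invariant sequence of tuples with tail algebra $D$. Let $(a_{rs})$ be a self-adjoint $n\times n$ matrix whose set of entries is free from this sequence. By [KS], [Cur1], the matrix
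$$\sum_{r,s}(y_i^r)^*a_{rs}\,y_j^s$$
is a free model over $D$. One takes $A_\emptyset=W^*(D,a_{rs})$, $A_{\{i\}}=W^*(D,y_i^r)$ and $A_{\{i,j\}}=D$.

We call $X$ a *weak limit* of arrays $Y^{(k)}$ if all joint moments converge. We call it a *Wasserstein limit*, following [BV], if $X$ and $Y^{(k)}$ can be realized in a common tracial space for each $k$ so that $\|x_{\mathbf i}-y^{(k)}_{\mathbf i}\|_2\to0$ for every $\mathbf i$. Neither definition assumes a norm bound uniform in $k$.

## 3. Concealed algebras

In this section $X$ is a tracial $S^+$-invariant array, and $\theta$ is the automorphism of $X_{\mathbb N}$ that exchanges the indices $1$ and $2$.

**Definition 3.1.** Let $I\subset\{3,4,\dots\}$. We say that $X$ *conceals* a tracial algebra $N$ on $I$ if the following hold.

1. $N$ is identified with a subalgebra of $X_{I\cup\{1\}}\cap X_{I\cup\{2\}}$, with unit $q\neq0$ and trace $\tau/\tau(q)$.
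2. There is a self-adjoint $z\in X_{I\cup\{1\}}$ commuting with $N$ such that $z^2=q$ and $\tau(z\,\theta(z))=0$.

The case $q\ne1$ is needed only in Section 7.

**Proposition 3.2.** *Suppose that $X$ conceals $N$ on $I$, and put $K=I\cup\{1,2\}$.*

1. *If $X$ has the distribution of a tracial free model, then $N$ is atomic.*
2. *If $X$ is a Wasserstein limit of tracial free models, then $N$ is amenable.*
3. *Let $L$ be McDuff, and let $Y^{(k)}$ be tracial free models over algebras $D_k$ that embed in $L^\omega$. If $(y^{(k)}_{\mathbf i})_{\mathbf i\in K^d}$ converges in moments to $(x_{\mathbf i})_{\mathbf i\in K^d}$, then $N$ embeds in $L^\omega$.*

We first reduce to uniformly bounded models. Fix $\gamma>\sup\|x_{\mathbf i}\|$, and replace each entry $y$ of a model by $\tilde y=y\min(1,\gamma/|y|)$. The result is again a free model.

In the situation of (3), for $\mathbf i\in K^d$ and $2m\ge r$ we have
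$$\limsup_k\|y^{(k)}_{\mathbf i}-\tilde y^{(k)}_{\mathbf i}\|_r^r\le\gamma^{r-2m}\tau(|x_{\mathbf i}|^{2m}).$$
The right side tends to $0$ as $m\to\infty$. By Hölder's inequality, the truncated models have the same limiting moments. In the situation of (2), $\tilde y$ is the nearest point to $y$, for $\|\cdot\|_2$, in the norm ball of radius $\gamma$. Hence $\|\tilde y_{\mathbf i}-x_{\mathbf i}\|_2\le2\|y_{\mathbf i}-x_{\mathbf i}\|_2$.

In both cases we may therefore assume that the entries of $Y^{(k)}\subset M^{(k)}$ have norm at most $\gamma$. Then $x_{\mathbf i}\mapsto(y^{(k)}_{\mathbf i})_k$ defines an embedding
$$X_K\subset\mathcal M=\prod_\omega M^{(k)}.$$
Put $P_k=M^{(k)}_I$ and $\mathcal P=\prod_\omega P_k$.

**Lemma 3.3.** *We have $N\subset\mathcal P$ and $E_{\mathcal P}(z)=0$.*

*Proof.* For $j=1,2$ let $\mathcal P_j=\prod_\omega M^{(k)}_{I\cup\{j\}}$, so that $X_{I\cup\{j\}}\subset\mathcal P_j$. The algebras $M^{(k)}_{I\cup\{1\}}$ and $M^{(k)}_{I\cup\{2\}}$ are generated by two subfamilies of a family that is free over $D_k$. The intersection of these subfamilies generates $P_k$. Orthogonality of reduced words gives
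$$E_{\mathcal P_1}E_{\mathcal P_2}=E_{\mathcal P}.$$
Thus $N\subset\mathcal P_1\cap\mathcal P_2=\mathcal P$.

The transposition $(1\,2)$ acts on $\mathcal M$, extends $\theta|_{X_K}$, and fixes $\mathcal P$ pointwise. Hence $E_{\mathcal P}(\theta z)=E_{\mathcal P}(z)$. Since $z\in\mathcal P_1$ and $\theta z\in\mathcal P_2$,
$$0=\tau(z\,\theta z)=\tau\bigl(z\,E_{\mathcal P}(\theta z)\bigr)=\|E_{\mathcal P}(z)\|_2^2 .\qquad∎$$

We can now represent $\tau(q)^{-1/2}z$ by elements $\xi_k\in M^{(k)}$ that are orthogonal to $P_k$. We may assume that $\|\xi_k\|_2=1$ and $\|\xi_k\|\le c$ for $\omega$-almost all $k$, with $c$ constant. For $a=(a_k)\in N+\mathbb C1$, with $a_k\in P_k$, we have
$$\lim_\omega\|a_k\xi_k-\xi_ka_k\|_2=0,\qquad\lim_\omega\langle a_k\xi_k,\xi_k\rangle=\frac{\tau(aq)}{\tau(q)}.\tag{3.1}$$

Write $M^{(k)}=P_k*_{D_k}Q_k$, where $Q_k$ is generated by the $A_J$ with $J\not\subset I$. Let $\mathcal K_k$ be the closed span of the reduced words that begin with a letter from $Q_k\ominus D_k$. This is a $D_k$-$P_k$ bimodule, and
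$$L^2M^{(k)}\ominus L^2P_k\cong L^2P_k\otimes_{D_k}\mathcal K_k\tag{3.2}$$
as $P_k$-bimodules. When $D_k=\mathbb C$, this is a multiple of the coarse $P_k$-bimodule.

*Proof of Proposition 3.2.* (1) We may assume that $X$ is itself a free model in $M$. The proof of Lemma 3.3, without ultraproducts, shows that $N\subset M_I$ and that $z$ lies in a multiple of the coarse $M_I$-bimodule.

Suppose that $Ne$ is diffuse for some nonzero central projection $e$ of $N$, and take a Haar unitary $u\in Ne$. Since $u^n\to0$ weakly, $\langle u^n\xi u^{*n},\xi\rangle\to0$ for every vector $\xi$ in a multiple of the coarse bimodule. For $\xi=z$, however, this quantity always equals $\tau(e)$. So $N$ is atomic.

(2) By taking an amalgamated free product over $Y^{(k)}_{\mathbb N}$, we may realize the $k$-th coupling in a tracial algebra $\widetilde M_k$ that contains both $M^{(k)}$ and $X_{\mathbb N}$. Inside $\prod_\omega\widetilde M_k$, our embedding of $X_K$ agrees with the embedding by constant sequences, since they agree on generators. Thus $\lim_\omega\|a-a_k\|_2=0$ for each $a=(a_k)\in N$.

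By (3.2), we may regard $\xi_k$ as a vector in
$$(L^2P_k\otimes L^2P_k)^{\oplus\infty}\subset\mathcal H_k=(L^2\widetilde M_k\otimes L^2\widetilde M_k)^{\oplus\infty}.$$
For $b\in\widetilde M_k$ acting on $\mathcal H_k$,
$$\|b\xi_k\|^2=\langle E_{P_k}(b^*b)\xi_k,\xi_k\rangle\le c^2\|b\|_2^2,$$
and the same bound holds for $\xi_kb$. Therefore (3.1) remains true in $\mathcal H_k$ with $a_k$ replaced by $a$. The $N$-bimodule $q\mathcal H_kq$ is contained in a multiple of the coarse $N$-bimodule. The vectors $q\xi_kq$ now show that $N$ is amenable.

(3) Let $S_k\supset P_k$ be the commutant of the right action of $D_k$ on $L^2P_k$. It is a corner of $D_k\bar\otimes B(\ell^2)$, and we give it the induced trace $\operatorname{Tr}$. It acts normally on (3.2), extending the left action of $P_k$ and commuting with the right action. Define a positive $\rho_k\in L^1(S_k)$ of trace one by
$$\operatorname{Tr}(\rho_kT)=\langle T\xi_k,\xi_k\rangle\qquad(T\in S_k).$$

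Let $u$ be a unitary in $N+\mathbb C1$, represented by unitaries $u_k\in P_k$. The states on $S_k$ defined by the vectors $u_k\xi_k$ and $\xi_ku_k$ have densities $u_k\rho_ku_k^*$ and $\rho_k$. So (3.1) gives
$$\|u_k\rho_ku_k^*-\rho_k\|_1\le2\|u_k\xi_k-\xi_ku_k\|_2\longrightarrow0\quad\text{along }\omega .$$

Give $\widehat S_k=S_k\bar\otimes L^\infty(0,\infty)$ the trace $\operatorname{Tr}\otimes\int dt$, and let $e_k\in\widehat S_k$ be the projection $t\mapsto1_{(t,\infty)}(\rho_k)$. It has trace one. By (2.1),
$$\lim_\omega\|u_ke_ku_k^*-e_k\|_2=0.\tag{3.3}$$

Consider the unital completely positive maps
$$\Phi_k:P_k\to e_k\widehat S_ke_k,\qquad\Phi_k(a)=e_k(a\otimes1)e_k .$$
The trace of $\Phi_k(a)$ is $\langle a\xi_k,\xi_k\rangle$, so $\|\Phi_k(a)\|_2\le c\|a\|_2$ by the Schwarz inequality. Hence the $\Phi_k$ induce a unital completely positive map $\Phi:\mathcal P\to\prod_\omega e_k\widehat S_ke_k$. We have
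$$1-\|\Phi_k(u_k)\|_2^2=\tfrac12\|u_ke_ku_k^*-e_k\|_2^2 ,$$
so (3.3) shows that $\Phi(u)$ is unitary. Thus $N$ lies in the multiplicative domain of $\Phi$. By (3.1), $\Phi|_N$ is a trace-preserving embedding.

It remains to see that each $e_k\widehat S_ke_k$ embeds in $L^\omega$. Given this, the moments of a generating sequence of $N$ can be approximated in $L$ with the same norm bounds, so $N$ embeds in $L^\omega$. There are trace-preserving embeddings
$$L^\infty(0,\infty)\subset R\bar\otimes B(\ell^2),\qquad D_k\bar\otimes R\subset(L\bar\otimes R)^\omega\cong L^\omega .$$
Hence $\widehat S_k$ embeds, preserving the trace, in a corner of the factor $L^\omega\bar\otimes B(\ell^2)$. There $e_k$ has trace one, so it cuts out a copy of $L^\omega$. ∎

## 4. The examples

### 4.1. Construction

Fix a tracial algebra $N$. After affine changes, we may choose self-adjoint generators $a_1,a_2,\dots$ such that the spectrum of $a_r$ lies in $(\frac1{r+1},\frac1r)$. Put $a_{-r}=-a_r$. Let $C$ be the abelian algebra with minimal projections $p_r$, $r\in\mathbb Z\setminus\{0\}$, of trace $2^{-|r|-1}$. In $A=N\bar\otimes C$ define
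$$h=\Bigl(2+\sum_{r\neq0}a_r\otimes p_r\Bigr)^{1/2}.\tag{4.1}$$
Then $1\le h\le\sqrt3$ and $E_N(h^2)=2$.

With $s_i,t_i$ standard semicircular, form
$$F=N\bar\otimes\bigl(C*W^*(t_1)*W^*(t_2)*\cdots\bigr),\qquad\mathcal A=F*W^*(s_1)*W^*(s_2)*\cdots .$$
By (2.2), $(s_i,t_i)_{i\in\mathbb N}$ is an $A$-valued semicircular family with
$$E_A(s_ibs_j)=\delta_{ij}\tau(b),\qquad E_A(t_ibt_j)=\delta_{ij}E_N(b),\qquad E_A(s_ibt_j)=0.\tag{4.2}$$
In particular, the pairs $(s_i,t_i)$ are free and identically distributed over $A$.

Put $\epsilon_i=\operatorname{sgn}(s_i)$, and define $X$ by
$$\begin{aligned}x_{ij}&=\epsilon_i(h+\delta_{ij}t_i)\epsilon_j&&(d=2),\\ x_{i_1\dots i_d}&=s_{i_1}h\,t_{i_2}\cdots t_{i_{d-1}}h\,s_{i_d}&&(d\ge3).\end{aligned}\tag{4.3}$$

**Proposition 4.1.** *The array $X$ is dissociated. It is $H^+$-invariant for $d=2$ and $O^+$-invariant for $d\ge3$.*

*Proof.* For $d\ge3$, the $A$-valued moment-cumulant formula and (4.2) express every moment in the form (2.3), with $\pi$ ranging over noncrossing pairings.

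For $d=2$, expand a moment into terms whose factors are $\epsilon_ih\epsilon_j$ or $\delta_{ij}\epsilon_it_i\epsilon_i$. The pairs $(\epsilon_i,\epsilon_it_i\epsilon_i)$ are free and identically distributed over $A$. So the same formula gives (2.3) with $\pi$ noncrossing, where the two indices of a diagonal factor lie in one block.

The automorphisms $s_l\mapsto-s_l$ show that a moment vanishes when some index occurs an odd number of times. Suppose that $\pi$ is minimal among the partitions that have an odd block and satisfy $c_\pi\ne0$. Every refinement of $\pi$ also has an odd block. Evaluating (2.3) at $\ker\mathbf i=\pi$ therefore gives $c_\pi=0$, a contradiction. So $X$ is $H^+$-invariant.

For dissociation, write $\sigma_i$ for $\epsilon_i$ or $s_i$, as appropriate. A monomial in the entries has the form
$$w=(\sigma_{i_1}b_1\sigma_{i_2})(\sigma_{i_3}b_2\sigma_{i_4})\cdots(\sigma_{i_{2k-1}}b_k\sigma_{i_{2k}}),\qquad b_l\in F .$$
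Expand $E_F(w)$ in $F$-valued cumulants. By (2.2) these are scalars, and those of odd order vanish. An odd number of the $\sigma$'s precede $b_l$, so in a partition with even blocks $b_l$ lies between two points of some block. Every $b_l$ is therefore absorbed into a cumulant, and $E_F(w)$ is a scalar.

It follows that $E_A=\tau$ on $X_{\mathbb N}$. Subarrays on disjoint index sets are free over $A$, so they are free over $\mathbb C$. ∎

### 4.2. Recovering $N$ from the entries

**Lemma 4.2.** *If $g\in W^*(t_j)$ is self-adjoint with atomless distribution, then $N\subset W^*(h,g)$.*

*Proof.* The spectra of the $a_r$ lie in disjoint intervals, so $a_r\otimes p_r\in W^*(h)$. Take a Haar unitary $u\in W^*(g)$. It commutes with $N$, and the projections $u^lp_ru^{-l}$, $l\geq1$, are free. Hence
$$\frac1n\sum_{l=1}^nu^l(a_r\otimes p_r)u^{-l}\longrightarrow\tau(p_r)\,a_r$$
in $\|\cdot\|_2$. ∎

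**Proposition 4.3.** *The array $X$ conceals $N$ on $I=\{3\}$ if $d=2$, and on $I=\{3,4,\dots\}$ if $d\ge3$.*

*Proof.* The automorphism $\theta$ is the restriction of the automorphism of $\mathcal A$ that exchanges $(s_1,t_1)$ and $(s_2,t_2)$.

Let $d=2$ and $j\in\{1,2\}$. The polar decomposition of $x_{j3}$ is $(\epsilon_j\epsilon_3)(\epsilon_3h\epsilon_3)$. So $X_{\{j,3\}}$ contains
$$\epsilon_3h\epsilon_3=|x_{j3}|,\qquad\epsilon_3t_3\epsilon_3=x_{33}-|x_{j3}|,\qquad\epsilon_3t_j\epsilon_3=(\epsilon_j\epsilon_3)^*x_{jj}(\epsilon_j\epsilon_3)-|x_{j3}| .$$
By Lemma 4.2 it contains $\epsilon_3N\epsilon_3$. The symmetry $z=\epsilon_3\operatorname{sgn}(t_1)\epsilon_3\in X_{\{1,3\}}$ commutes with this copy of $N$, and
$$\tau(z\,\theta z)=\tau\bigl(\operatorname{sgn}(t_1)\operatorname{sgn}(t_2)\bigr)=0 .$$

Now let $d\ge3$. Put $g_j=t_j^{d-2}$ and $c_k=hs_k$, so that $c_i^*g_jc_k=x_{ij\dots jk}$. We take all averages over $I$. We first show that $c_3^*c_3\in X_I$. If $d$ is even, then $\tau(g_1)>0$ and
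$$\operatorname{Av}_j\,c_3^*g_jc_3=\tau(g_1)\,c_3^*c_3 .$$
If $d$ is odd, then $\tau(g_1)=0$, so $E_A(g_jh^2g_j)=\tau(g_1^2)E_N(h^2)=2\tau(g_1^2)$. In that case
$$\operatorname{Av}_j\operatorname{Av}_k\,(c_3^*g_jc_k)(c_k^*g_jc_3)=\operatorname{Av}_j\,c_3^*g_jh^2g_jc_3=2\tau(g_1^2)\,c_3^*c_3 .$$

Since $c_3$ is injective and $\mathcal A$ is finite, $c_3=v|c_3|$ with $v$ unitary. Let $w\in\mathcal A$. A von Neumann subalgebra that contains $|c_3|$ and $|c_3|w$ also contains
$$w=\lim_{\eta\downarrow0}(|c_3|+\eta)^{-1}|c_3|w ,$$
and a factor $|c_3|$ on the right can be removed in the same way. Hence $v^*g_jc_k$ and $v^*g_jv$ lie in $X_I$ for $j,k\in I$, and $v^*g_1v\in X_{I\cup\{1\}}$. Next,
$$\operatorname{Av}_j\,(v^*g_jv)(v^*g_jc_k)=\tau(g_1^2)\,v^*c_k,\qquad\operatorname{Av}_k\,(v^*c_k)(v^*c_k)^*=v^*h^2v .$$
So $X_I$ contains $v^*W^*(h,g_3)v$. By Lemma 4.2 it contains $v^*Nv$.

Let $m$ be the median of $g_1$, and put $z=v^*\operatorname{sgn}(g_1-m)v$. This is a symmetry in $X_{I\cup\{1\}}$ that commutes with $v^*Nv$. The exchange of $1$ and $2$ fixes $v$, so $\tau(z\,\theta z)=0$. ∎

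### 4.3. Proofs of Theorems 2 and 1(2)

**Lemma 4.4.** *Suppose that $N$ is atomic. Then for any self-adjoint $h\in A$, the array (4.3) has the distribution of a tracial free model.*

*Proof.* Let $(e^l_{\alpha\beta})$ be matrix units for the $l$-th summand of $N$. Form the free product of $A_\emptyset=A$ with the algebras $A_{\{i\}}=W^*(s_i,s_i')$, each generated by two free standard semicircular variables. Put $A_J=\mathbb C$ for $|J|\ge2$, and
$$t_i'=\sum_l\tau(e^l_{11})^{-1/2}\sum_\alpha e^l_{\alpha1}\,s_i'\,e^l_{1\alpha}\ \in M_{\{i\}}.\tag{4.4}$$
The terms indexed by $l$ have orthogonal supports and norm $2$, so the sum converges strongly.

The family $(s_i,t_i')$ is $A$-valued semicircular, and for $b\in A$,
$$E_A(t_i'bt_j')=\delta_{ij}\sum_l\sum_{\alpha,\beta}\frac{\tau(e^l_{1\alpha}be^l_{\beta1})}{\tau(e^l_{11})}\,e^l_{\alpha\beta}=\delta_{ij}E_N(b).\tag{4.5}$$
So it has the covariances (4.2). Replacing $t_i$ by $t_i'$ in (4.3) preserves the distribution and gives a free model. ∎

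*Proof of Theorem 2.* Let $X$ be given by (4.1) and (4.3). It is invariant and dissociated by Proposition 4.1. The four "only if" statements follow from Propositions 3.2 and 4.3, taking $L=R$ for part (3). We prove the converses.

(1) This is Lemma 4.4.

(2) Let $N_k$ be increasing finite-dimensional subalgebras that generate $N$. Replace $a_r$ by $E_{N_k}(a_r)$ in (4.1). The resulting elements $h_k$ are uniformly bounded and converge to $h$ in $\|\cdot\|_2$. So the corresponding arrays converge to $X$ entrywise in $\|\cdot\|_2$. Each has the distribution of a tracial free model, by Lemma 4.4 applied to $N_k$.

(3) Choose self-adjoint contractions $(a_r^{(k)})_{r\geq1}$ in matrix algebras $N_k$ that converge in moments to $(a_r)_{r\ge1}$. Use them in (4.1) and (4.3). Tensor products and free products preserve convergence in moments. The tails of the series in (4.1) are uniformly small in $\|\cdot\|_2$, and the square root is a uniform limit of polynomials on $[1,3]$. So the resulting arrays converge weakly to $X$, and Lemma 4.4 applies to each of them.

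(4) The array $X$ is itself a free model over $N$. Take $A_\emptyset=A$, $A_{\{i\}}=W^*(N,s_i,t_i)$, and $A_J=N$ for $|J|\geq2$. ∎

*Proof of Theorem 1(2).* By [JNVWY], there is a tracial algebra $N$ that does not embed in $R^\omega$. Let $X$ be the associated $d$-array. Since $d>d(G)$, it is $G$-invariant. Let $I$ be as in Proposition 4.3, and put $K=I\cup\{1,2\}$.

Consider the distributions of $(y_{\mathbf i})_{\mathbf i\in K^d}$, where $Y$ ranges over the tracial free models over Connes embeddable algebras. They form a convex set, because a weighted direct sum of models over $D$ and $D'$ is a model over $D\oplus D'$. The topology of convergence in moments is metrizable, so Proposition 3.2(3) shows that the distribution of $(x_{\mathbf i})_{\mathbf i\in K^d}$ lies outside the closure of this set.

The Hahn–Banach theorem gives a self-adjoint polynomial that strictly separates the two. Adding a constant gives $p$. For $d=2$ we have $K=\{1,2,3\}$. ∎

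## 5. The free orthogonal and bistochastic cases

We now prove Theorem 1(1). A dissociated invariant sequence is free and identically distributed, so it is a free model. It remains to treat matrices for $O^+$ and $B^+$. The first case is a refinement of the argument in [CS, Section 7].

**Proposition 5.1.** *A tracial, dissociated, $O^+$-invariant matrix $X$ has the distribution of a tracial free model.*

*Proof.* The only connected noncrossing pairing of the indices of $k$ matrix entries is the cyclic one. By Lemma 2.2, the only cumulants that can be nonzero are
$$\kappa(x_{i_1i_2},x_{i_2i_3},\dots,x_{i_ki_1})=\kappa_k,$$
where $\kappa_k$ is the $k$-th cumulant of $x_{11}$. In the terminology of [CS], $X$ is uniformly $R$-cyclic over $\mathbb C$.

By [CS, Theorem 2], the corner $x_{11}$ of such an infinite matrix is freely infinitely divisible. By [NS, Theorem 13.16], there is then a finite, compactly supported measure $\rho$ with $\kappa_k=\int t^{k-2}d\rho(t)$ for $k\ge2$. Write the measure $t^{-2}d\rho(t)$ on $\mathbb R\setminus\{0\}$ as a countable sum of measures of mass at most one. Add mass at $0$ to each, to obtain the distribution of a self-adjoint variable $b_m$.

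Take the following variables to be free: the $b_m$, standard semicircular variables $s_i^m$ and $\lambda_{ii}$, and standard circular variables $\lambda_{ij}=\lambda_{ji}^*$ for $i<j$. Put
$$y_{ij}=\kappa_1\delta_{ij}+\rho(\{0\})^{1/2}\lambda_{ij}+\sum_m\bigl(s_i^mb_ms_j^m-\delta_{ij}\tau(b_m)\bigr).$$
For fixed $i,j$, the terms $u_m$ of the series are free, centered and uniformly bounded. Moreover $\sum_m\|u_m\|_2^2=\sum_m\tau(b_m^2)<\infty$. Voiculescu's inequality [Voi],
$$\Bigl\|\sum u_m\Bigr\|\le\max\|u_m\|+2\Bigl(\sum\|u_m\|_2^2\Bigr)^{1/2},$$
shows that the partial sums are bounded. So the series converges strongly, and $Y$ is a tracial free model.

The matrix $(s_i^mb_ms_j^m)$ is uniformly $R$-cyclic with cumulants $\tau(b_m^k)$. Cumulants add under freeness, so $Y$ has the same cumulants as $X$. ∎

**Proposition 5.2.** *A tracial, dissociated, $B^+$-invariant matrix $X$ has the distribution of a tracial free model.*

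*Proof.* We split off a quadratic function of semicircular sequences, and show that the remainder is a free $O^+$-invariant matrix.

The element $b=\operatorname{Av}_i\operatorname{Av}_jx_{ij}$ lies in $X_I$ for every infinite $I$. By dissociation it is the real scalar $\tau(x_{12})$. Put
$$y_i=\operatorname{Av}_jx_{ij}-b,\qquad z_{ij}=x_{ij}-y_i-y_j^*-b .$$
Averaging $\delta_\pi$ in one position leaves it unchanged if that position is a singleton of $\pi$, and gives $0$ otherwise. Each of $y,y^*,z$ arises from $X$ by applying $\operatorname{Av}$ in the suppressed position, if there is one, and $1-\operatorname{Av}$ in each remaining position. So in a joint moment of $y,y^*,z$, only those $\pi\in NC_{B^+}$ survive whose singletons are exactly the suppressed positions. Hence $\{y,y^*,z\}$ is $O^+$-invariant.

For an equivariant sequence $\xi$, define $(T\xi)_i=\operatorname{Av}_jz_{ij}\xi_j$. Let $H$ be the smallest real vector space of self-adjoint sequences that contains $\operatorname{Re}y$ and $\operatorname{Im}y$, and contains $\operatorname{Re}T\xi$ and $\operatorname{Im}T\xi$ whenever it contains $\xi$.

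The family $\{z\}\cup H$ is $O^+$-invariant, since averaging over $j$ in $z_{ij}\xi_j$, or in its adjoint, selects the pairings that join the two adjacent occurrences of $j$. It is also dissociated. Indeed, finitely many disjoint finite index sets can be enlarged to disjoint infinite sets, and the averages can be taken inside these.

The space $H$ has at most countable dimension. Choose a linear basis $s^1,s^2,\dots$ that is orthonormal for the real inner product $\tau(\xi_1\eta_1)$. By Lemma 2.2, $(s_i^r)_{i,r}$ is a free family of standard semicircular variables. We have
$$Ts^r=\sum_qT_{qr}s^q,\qquad T_{qr}=\tau(s_1^qz_{12}s_2^r)=\langle z_{12},s_1^qs_2^r\rangle .$$
The matrix $(T_{qr})$ is self-adjoint, and $\sum|T_{qr}|^2\le\|z_{12}\|_2^2$ by Bessel's inequality. On the second Wigner chaos one has $\|\cdot\|\le3\|\cdot\|_2$ [BiS, Theorem 5.3.4]. Therefore
$$w_{ij}=\sum_{q,r}T_{qr}\bigl(s_i^qs_j^r-\delta_{ij}\delta_{qr}\bigr)$$
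converges in norm, uniformly in $i,j$. Put $z'=z-w$. The family $\{z',s^1,s^2,\dots\}$ is $O^+$-invariant and dissociated. Since $\operatorname{Av}_jw_{ij}s_j^r=(Ts^r)_i$, we have
$$\operatorname{Av}_j\,z'_{ij}s_j^r=0=\operatorname{Av}_j\,s_j^rz'_{ji}.\tag{5.1}$$

We claim that $z'$ is free from the $s_i^r$. Consider a cumulant that involves both, and a connected pairing $\pi$ in its expansion from Lemma 2.2. Choose indices with $\ker\mathbf i=\pi$. Every proper nonempty subset of the entries contains some index exactly once, so its cumulant vanishes. Hence $k_\pi$ equals the moment of these entries.

The graph of $\pi$ is connected, has degrees at most two, and has a vertex of degree one. So it is a path. An end $s_j^r$ of this path is joined to an entry of $z'$. The other index of that entry and all the remaining entries are connected to one another. Since $\pi$ is noncrossing, they all lie on one side of the chord that joins the two occurrences of $j$. These two occurrences are therefore cyclically adjacent.

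By traciality, the moment can be written with a factor $z'_{ij}s_j^r$ or $s_j^rz'_{ji}$, where $j$ occurs nowhere else. It vanishes by (5.1). So all mixed cumulants vanish, which proves the claim.

Finally,
$$x_{ij}=b+y_i+y_j^*+w_{ij}+z'_{ij},$$
where $y_i$ is a linear combination of the $s_i^r$. Take the model for $z'$ from Proposition 5.1, and freely adjoin $(s_i^r)_r$ to $A_{\{i\}}$. This gives a model for $X$, and completes the proof of Theorem 1. ∎

## 6. Approximation of general invariant arrays

To prove Theorem 3 we use a free version of sampling indices with replacement; compare the urn sequences of [Cur1]. Fix $n\geq2$. For each $i\in\mathbb N$, let $p^{(i)}_1,\dots,p^{(i)}_n$ be projections of trace $1/n$ with sum $1$, and let these families be free. For an $S^+$-invariant $d$-array $X$, put
$$x^{(n)}_{i_1\dots i_d}=\sum_{\mathbf a\in\{1,\dots,n\}^d}x_{\mathbf a}\otimes p^{(i_1)}_{a_1}\cdots p^{(i_d)}_{a_d}.\tag{6.1}$$

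**Lemma 6.1.** *The arrays $X^{(n)}$ converge weakly to $X$.*

*Proof.* For $\pi\in NC(m)$ and $\mathbf i\in\mathbb N^m$, put
$$W_\pi(\mathbf i)=\sum_{\mathbf a\in\{1,\dots,n\}^m}\delta_\pi(\mathbf a)\,p^{(i_1)}_{a_1}\cdots p^{(i_m)}_{a_m}.$$
By (2.3), the moments of $X^{(n)}$ are $\sum_\pi c_\pi\tau(W_\pi(\mathbf i))$. It suffices to show that $W_\pi(\mathbf i)=1$ if $\pi\le\ker\mathbf i$, and that $\|W_\pi(\mathbf i)\|\le2/\sqrt n$ otherwise. We assume $n\ge4$ and use induction on $m$.

If $\{l_1<\dots<l_r\}$ is the block that contains $1$, then
$$W_\pi(\mathbf i)=\Bigl(\sum_{a=1}^np_a^{(i_{l_1})}W_1\,p_a^{(i_{l_2})}\cdots W_{r-1}\,p_a^{(i_{l_r})}\Bigr)W_r ,$$
where each $W_t$ is $1$ or a shorter expression of the same kind. The summands have mutually orthogonal left supports and mutually orthogonal right supports. So the norm of their sum is the largest of their norms.

If some $W_t$ has norm at most $2/\sqrt n$, then $\pi\not\le\ker\mathbf i$ and the required bound follows. Otherwise all the $W_t$ equal $1$. If $i_{l_1}=\dots=i_{l_r}$, the sum is then $1$. If not, each summand contains a product of two free projections of trace $1/n$. Such a product has norm $2\sqrt{n-1}/n\le2/\sqrt n$. ∎

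*Proof of Theorem 3.* By Lemma 6.1, it suffices to approximate $X^{(n)}$ for fixed $n$. Its moments are linear combinations of the moments of the finite family $(x_{\mathbf a})_{\mathbf a\in\{1,\dots,n\}^d}$. We approximate this family in moments by matrices in a space $(M_k(\mathbb C),\psi)$, keeping the adjoint relations.

In case (1), Connes embeddability allows us to take $\psi$ to be the trace. In case (2), we compress the GNS representation to the span of the words of length at most $\ell$. This preserves the moments up to order $\ell$. We then perturb the vector state slightly to make it faithful.

It remains to show that (6.1), with coefficients in $(M_k(\mathbb C),\psi)$, has the distribution of a free model. Realize the $p_a^{(i)}$ as spectral projections of free semicircular variables $t_i$. The family $(1\otimes t_i)$ is $M_k(\mathbb C)$-valued semicircular with covariance $b\mapsto\delta_{ij}b$.

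In the free product of $(M_k(\mathbb C),\psi)$ with semicircular variables $s_i'$, put
$$t_i'=\psi(e_{11})^{-1/2}\sum_\alpha e_{\alpha1}s_i'e_{1\alpha}.$$
Since $\psi(e_{1\alpha}be_{\beta1})=b_{\alpha\beta}\psi(e_{11})$, the computation in (4.5) gives the same covariance for $(t_i')$. Replacing $1\otimes t_i$ by $t_i'$ gives a free model, which is tracial when $\psi$ is. ∎

## 7. Concluding remarks

The behavior of the matrix in Theorem 1(2) is typical. For $G=H^+$ or $S^+$, let $\Sigma_G$ be the set of distributions of tracial, dissociated, $G$-invariant matrices with $\|x_{ij}\|\le1$. Invariance and freeness pass to weak limits, so $\Sigma_G$ is compact and metrizable.

**Proposition 7.1.** *The weak limits of tracial free models over Connes embeddable algebras form a closed, nowhere dense subset of $\Sigma_G$.*

*Proof.* This set is closed by definition. Let $Y$ have its distribution in $\Sigma_G$. After a small rescaling, we may assume that $\|y_{ij}\|\le1-\eta$ for some $0<\eta<1$.

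Fix a non-embeddable algebra $N$. Carry out the construction of Section 4.1 with $d=2$ for the algebra $N\oplus\mathbb C$, where the unit $q$ of $N$ has trace $\delta$. Then $q$ is central in $F$. Take $Y$ free from $\mathcal A$, put $q_i=\epsilon_iq\epsilon_i$, and define
$$x'_{ij}=(1-q_i)\,y_{ij}\,(1-q_j)+q_i\Bigl(\frac\eta8x_{ij}+\Bigl(1-\frac\eta2\Bigr)\delta_{ij}\Bigr)q_j .$$
Since $\|x_{ij}\|<4$, we have $\|x'_{ij}\|\le1$ and $\|x'_{ij}-y_{ij}\|_2\le3\sqrt\delta$.

The proof of Proposition 4.1 shows that the pair of matrices $X$ and $(\delta_{ij}q_i)$ is $H^+$-invariant and dissociated. By Lemma 2.2, adjoining the free matrix $Y$ gives a dissociated $G$-invariant family. Multiplication by a diagonal matrix merges three adjacent positions of a partition into one, and this preserves $NC_G$. So the distribution of $X'$ lies in $\Sigma_G$.

We have $q_i=1_{(1-\eta,1]}(x'_{ii})$. Therefore $X'_{\{i,j\}}$ contains
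$$q_ix_{ij}q_j=\epsilon_iq(h+\delta_{ij}t_i)\epsilon_j .$$
The proof of Proposition 4.3, cut down by $q$, shows that $X'$ conceals $\epsilon_3N\epsilon_3$ on $\{3\}$. Its unit is $q_3$, and $z=\epsilon_3q\operatorname{sgn}(t_1)\epsilon_3$. By Proposition 3.2(3), $X'$ is not approximable. Letting $\delta\to0$ completes the proof. ∎

**Remark 7.2.** The question in [CS] is phrased for a single product $y_iay_j$, with the $y_i$ self-adjoint and $a$ free from them. In a tracial space, exchangeability gives $\tau(y_1^2y_2^2)\ge\tau(y_1^2)^2$. Hence
$$|\tau(y_1ay_1)|=|\tau(a)|\,\tau(y_1^2)\le|\tau(a)|\,\|y_1y_2\|_2\le\|y_1ay_2\|_2 .$$
So even the identity matrix is not a weak limit of tracial single products. This is why sums have to be allowed.

**Remark 7.3.** Some restriction on the algebra of amalgamation is necessary in Theorem 1(2). The arrays (6.1) are sums of products of jointly $S^+$-invariant sequences, which are free over $X_{\{1,\dots,n\}}$, and they approximate every $S^+$-invariant array.

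Theorem 2(4) shows how complicated such algebras must be, even when $X$ is dissociated. By [FHS], there is a separable II$_1$ factor $N$ such that every separable tracial algebra embeds in $N^\omega$. Suppose that the associated array is a weak limit of tracial free models over algebras that embed in $L^\omega$, with $L$ McDuff. Then every separable tracial algebra embeds in $L^\omega$.

**Remark 7.4.** The preprint [ALT] gives an explicit non-hyperlinear group $\Gamma$. Taking $N=L(\Gamma)$ makes the array in Theorem 1(2) explicit. Our proof gives no bound on the degree of the separating polynomial. We also do not know an intrinsic description of all the invariant matrices that are weak limits of tracial free models.
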